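# Rate-Optimal Behavior Envelopes for Models with Unknown Monotonic Functions

Claude

*Autonomous unpublished manuscript*

*A method is presented for bounding the solutions of a differential equation that contains unknown monotonic functions, given $n$ measurements of each with Gaussian noise of known variance. The envelope has its stated confidence for all monotonic functions with values in a known interval. If the functions are Lipschitz and are measured evenly over a region surrounding the trajectory, its width on a fixed horizon is bounded by an explicit functional of the time spent at each input value. If slopes and sensitivities are also bounded away from zero, it is proven that no valid method is narrower by more than a constant factor, at that same system and trajectory. For a function of $d$ inputs whose argument keeps moving, the optimal width is then of order $n^{-1/(d+1)}$, which is the parametric rate when $d=1$. Methods that first bound the function and then simulate everything within the bounds are limited to $(\log n/n)^{1/(d+2)}$.*

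## Introduction

An engineer often knows the balance equations of a plant, but knows only the direction in which a flow or a reaction rate responds to its inputs. Semiquantitative simulators (Kay and Kuipers, 1993; Berleant and Kuipers, 1997; Kay, 1998) take such a model, together with bounds on each unknown monotonic function, and return bounds on the state. Kay and Ungar (2000) showed how to obtain the function bounds from data as an approximate confidence band. Bands with guaranteed coverage and optimal width came later (Dümbgen, 2003).

For monitoring, the band is only an intermediate product. An alarm is raised when the state leaves its predicted envelope, so the width of that envelope determines which faults can be seen. In this article, we determine how narrow a valid behavior envelope can be, and we give a method that attains this width up to a constant factor.

The answer depends on the trajectory. Let $\xi(t)\in\mathbb R^d$ be the argument of an unknown function at time $t$, and let $\mu$ be its occupation measure, so that $\int e\,d\mu=\int_0^T e(\xi(t))\,dt$. Define

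$$\omega(\mu,\delta)=\sup\Big\{\int e\,d\mu:\ e\ge 0 \text{ is 1-Lipschitz on }\mathbb R^d,\ \int e(z)^2dz\le\delta^2\Big\}.\tag{1}$$

Under conditions H1–H3 below, the optimal width at confidence $1-\alpha$ and noise variance $\sigma^2$ is of order $\omega(\mu,\sigma\sqrt{\log(1/\alpha)/n})$, summed over the unknown functions. This holds whether the trajectory moves, reverses or rests, and no logarithmic factor is lost.

For a moving trajectory this width is smaller, by a power of $n$, than anything obtainable from a band. The system integrates the unknown function, so that measurement errors at different inputs cancel. A band discards this information.

Exploiting the cancellation is difficult for three reasons. The path along which to average is itself unknown. The candidate functions need not be continuous, so the model cannot be linearized in the state. Finally, a trajectory may revisit the same data, so its errors are dependent over time.

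First, we describe the estimate of the trajectory. Second, we compute its envelope and state the main theorems. Third, we evaluate the optimal width in examples. We then analyze band-based simulation and long horizons, and discuss related work. The proofs are in the Appendix.

## Computing the Estimate

We write $|\cdot|$ for the maximum norm and $\mathbf 1$ for the vector of ones. Vectors are compared coordinatewise. The model is

$$\dot x=F(t,x,u_1,\dots,u_m),\qquad u_j=g_j(\xi_j),\qquad \xi_j=h_j(t,x),\qquad 0\le t\le T,\tag{2}$$

with $x\in\mathbb R^q$. Each unknown $g_j:\mathbb R^{d_j}\to[0,1]$ is *monotonic*, meaning nondecreasing in every coordinate. A decreasing dependence is handled by reflecting a coordinate of $h_j$.

The functions $F$ and $h_j$ are known, as is a constant $L\ge1$ with two properties. First, $|F|\le L$. Second, $F$, $h_j$ and the sensitivities $b_j=\partial F/\partial u_j$ are $L$-Lipschitz for the distance $|t-t'|+|x-x'|+\sum_j|u_j-u_j'|$. A smooth model can be cut off outside its physical range to meet these requirements. The flow need not preserve any order.

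A *behavior* is an absolutely continuous solution of Eq. 2. To allow for jumps, we accept any measurable $u_j$ with $g_j(\xi_j-r\mathbf 1)\le u_j\le g_j(\xi_j+r\mathbf 1)$ for all $r>0$. The initial state is known to lie within $r_0\ge0$ of $x_0$.

Every unknown function is treated in the same way, so we omit $j$ where possible. For each function the data are

$$y_i=g(z_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $n\ge3$, the inputs $z_i\in[0,1]^d$ are fixed, and all errors are independent $N(0,\sigma^2)$ with $\sigma$ known.

**Dividing the data.** The method has $K=\lceil\log_2 n\rceil$ stages, each of which uses fresh data. Put

$$p_0=\tfrac12,\qquad p_k=\frac1{2(K-k+1)(K-k+2)}\quad(1\le k\le K),$$

so that $\sum_{k\ge1}p_k<1/2$. Partition $[0,1]^d$ into *cells* of side $\ell=1/\lceil n^{2/(2d+1)}\rceil$. From a cell with $N$ inputs, assign $\lfloor p_kN\rfloor$ to fold $k$, without looking at the responses.

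**A pilot band.** Partition $[0,1]^d$ into *blocks* of side $R=1/\lceil (n/\log n)^{1/(d+2)}\rceil$. For each block $B$ holding $N_B>0$ points of fold 0, with mean response $\bar y_B$, form the limits

$$\bar y_B\pm\sigma\kappa_0/\sqrt{N_B},\qquad \kappa_0^2=2\log(2mn/\alpha).$$

Let $G^+(z)$ be the least upper limit among blocks lying entirely above $z$, or 1 if there is none. Let $G^-(z)$ be the greatest lower limit among blocks entirely below $z$, or 0 if there is none. Truncate both to $[0,1]$. This band serves as a fallback and controls the nonlinearity of $F$ in $u$.

**One stage.** Let $\tau=T/n$ and $t_a=a\tau$. Stage $k$ produces centers $x_a^k$ and radii $w_a^k$ for $a=0,\dots,n$, starting from $x_a^0=x_0$ and $w_a^0=r_0+LT$. For each step $a<n$, the previous stage confines $\xi$ to the box with corners

$$\eta_a^\pm=h(t_a,x_a^{k-1})\pm L(w_a^{k-1}+3L\tau)\mathbf 1 .$$

By monotonicity, any average of $g$ over inputs above $\eta_a^+$ bounds $u$ from above. The weights for all steps are chosen together. For each sign, we solve the convex program

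$$J^\pm=\min_\pi\ \tau\sum_{a<n}\Big(R\,\pi_{a0}+\sum_i\pi_{ai}|z_i-\eta_a^\pm|\Big)+\sigma\kappa_k\Big[\sum_i\Big(\tau\sum_{a<n}\pi_{ai}\Big)^2\Big]^{1/2}\tag{3}$$

$$\text{subject to}\quad \pi\ge0,\qquad \pi_{a0}+\sum_i\pi_{ai}=1,\qquad \pi_{ai}=0\ \text{ unless }\ \pm(z_i-\eta_a^\pm)\ge0 .$$

Here $i$ ranges over fold $k$, $\kappa_k^2=2\log[2m(q+2)/(\alpha p_k)]$, and ties are broken by a fixed rule. The first term penalizes bias. The second measures the noise *after integration over time*, and we call its value at the optimum $S^\pm$. With the optimal weights, set

$$Y_a^\pm=\pi_{a0}^\pm G^\pm(\eta_a^\pm)+\sum_i\pi^\pm_{ai}y_i,\qquad \hat u_a=G^-(\eta_a^-),\qquad \gamma_a=|G^+(\eta_a^+)-\hat u_a| .$$

The new estimate is

$$x_a^k=x_0+\tau\sum_{a'<a}\Big[F+\sum_jb_j\,(Y_j^+-\hat u_j)\Big]_{a'},\tag{4}$$

where $F$ and $b_j$ at step $a'$ are evaluated at $(t_{a'},x_{a'}^{k-1},\hat u_{a'})$.

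## Computing the Envelope

The new radius is the positive part

$$w_a^k=\Big(r_0+4L\sum_j(S_j^++S_j^-)+L\tau\sum_{a'<a}\Big[w^{k-1}+2L\tau+\Big(\sum_j\gamma_j\Big)^2+\sum_j(Y_j^+-Y_j^-)\Big]_{a'}\Big)_+ .\tag{5}$$

The bias is measured by the observed difference $Y^+-Y^-$, so no bound on the slope of $g$ is needed. The envelope is

$$E(t)=\{x:\ |x-x_a^K|\le w_a^K+L\tau\},\qquad a=\lfloor t/\tau\rfloor ,$$

and its *width* is $\sup_t\operatorname{diam}E(t)$. The main computational work consists of $2mK$ second-order cone programs, each with $O(n^2)$ variables.

**Theorem 1.** *For any inputs, any $\alpha\in(0,1)$ and any monotonic $g_1,\dots,g_m$ with values in $[0,1]$, there is an event of probability at least $1-\alpha$ on which every behavior with $|x(0)-x_0|\le r_0$ satisfies $x(t)\in E(t)$ for all $t\in[0,T]$.*

The statements about width use the following conditions. The method does not use the constants $M,\Lambda,\rho,\lambda>0$ that appear in them.

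- **H1.** Every cell holds between $n\ell^d/M$ and $Mn\ell^d$ inputs, and $n^{-M}\le\alpha\le1/10$.
- **H2.** Each $g_j$ is $\Lambda$-Lipschitz, so that the behavior $x$ starting at $x_0$ is unique. Along it, $\xi_j$ stays in $[\rho,1-\rho]^{d_j}$.
- **H3.** For $z\le z'$ in the unit cube, $g_j(z')-g_j(z)\ge\lambda|z'-z|$. Along $x$, $|b_j|\ge\lambda$.

Large regular grids meet the requirement on the cells. So do independent inputs from a density bounded above and away from zero, with probability tending to 1. Let $\mu_j$ be the occupation measure of $\xi_j$ along $x$, and define

$$W=\sum_j\omega(\mu_j,\delta),\qquad \delta=\sigma\sqrt{\log(1/\alpha)/n}.$$

**Theorem 2.** *Assume H1 and H2, and let $n\ge n_0$. On the event of Theorem 1, the width of $E$ is at most $C(r_0+W)$. The constants $C$ and $n_0$ depend only on $L,T,\sigma,M,\Lambda,\rho$ and the dimensions.*

**Theorem 3.** *Assume H1–H3, and let $n\ge n_0$. Consider any method whose envelope contains the behavior from $x_0$ with probability at least $1-\alpha$ whenever the unknown functions are monotonic and $(\Lambda+1)$-Lipschitz. At the given $g_1,\dots,g_m$, its width is at least $cW$ with probability at least $1-\alpha-\alpha^{1/3}>0.4$. Here $c>0$ and $n_0$ depend only on $\lambda$ and the quantities in Theorem 2.*

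Theorem 3 holds at each individual system, including those whose unknown functions happen to be linear. A valid method tailored to the true system therefore gains at most a constant factor over Eqs. 3–5 with $r_0=0$.

## Examples

### Simple examples

We write $\asymp$ for equality up to constant factors. Say that a path $\xi$ has *order* $\nu$ if $[0,T]$ can be cut into finitely many intervals, each having an endpoint $s_0$, a coordinate $l$ and an exponent $1\le\nu'\le\nu$ such that $\dot\xi_l$ has constant sign on the interval and

$$|\dot\xi_l(t)|\asymp|\dot\xi(t)|\asymp|t-s_0|^{\nu'-1},$$

with $\nu'=\nu$ at least once. A continuously differentiable path that never stops has order 1, and an ordinary reversal gives order 2. Every nonconstant analytic path has a finite order.

**Theorem 4.** *Fix $\alpha$ and a Lipschitz path $\xi$ in $\mathbb R^d$. As $n\to\infty$, the size of $\omega(\mu,\delta)$ is as follows.*

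| Path | $\omega(\mu,\delta)\asymp$ |
|---|---|
| order $\nu<d+1$ | $n^{-1/(d+1)}$ |
| order $\nu=d+1$ | $n^{-1/(d+1)}(\log n)^{d/(d+1)}$ |
| order $\nu>d+1$ | $n^{-(\nu+1)/(\nu(d+2))}$ |
| at one point for a positive time | $n^{-1/(d+2)}$ |

*For $d=1$, $\omega(\mu,\delta)=O(n^{-1/2})$ if and only if $\mu$ has a square-integrable density.*

### Application: tanks and reactors

Assume H1–H3 and $r_0=0$. Consider a tank with constant inflow $f$ and unknown outflow, so that $\dot x=f-g(x)$. If it starts away from equilibrium, its level has order 1 and the optimal width is of order $n^{-1/2}$. This is the usual rate for a model whose equations are known up to a few parameters. If it starts at equilibrium, the optimal width is of order $n^{-1/3}$.

For two draining tanks in series,

$$\dot x_1=-g_1(x_1),\qquad \dot x_2=g_1(x_1)-g_2(x_2),$$

the lower level may rise to a peak and then fall. The optimal width is of order $n^{-1/2}$ on a horizon that ends before the peak. It is of order $(\log n/n)^{1/2}$ on one that includes the peak.

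For a reaction rate that is monotonic in temperature and concentration, the optimal width is of order $n^{-1/3}$ when this pair of variables follows a path of order 1 or 2.

## Analysis

### The cost of passing through a band

The next result applies to every confidence band and every simulator, including an exact simulator that produces no spurious behaviors.

**Theorem 5.** *Assume H1–H3, fix $\alpha$, and suppose that $\xi_j$ is not constant. Take any band that contains the whole graph of $g_j$ with probability at least $1-\alpha$, for every monotonic $g_j$. Take any envelope that contains the behavior from $x_0$ for each monotonic function in the band, with the other functions held at their true values. Its width is at least $c(\log n/n)^{1/(d_j+2)}$ with probability at least $1-2\alpha-o(1)$.*

For the single tank away from equilibrium, an envelope of width $w$ thus requires on the order of $w^{-3}\log(1/w)$ measurements through a band. Eqs. 3–5 require on the order of $w^{-2}$.

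### Long horizons

The constant in Theorem 2 can grow exponentially with $T$, even for a stable system. Chaining short predictions removes this artificial growth.

Let the model be autonomous, and let $X\ni x_0$ be a known compact set that behaviors starting in $X$ never leave. Cover $X$ by $N=O(n^q)$ balls of radius $1/n$ with centers in $X$. Run the method from every center, on the same data, with $r_0=1/n$ and level $\alpha/N$.

A ball is *active* in period 0 if it contains $x_0$. It is active in period $i+1$ if it meets the final set $E(T)$ of a ball active in period $i$. On $[iT,(i+1)T]$, use the union of the envelopes of the active balls.

**Theorem 6.** *In this setting, with probability at least $1-\alpha$, the chained envelope contains every behavior from $x_0$ for all $t\ge0$. Suppose also that $\alpha$ is fixed, H1 holds, H2 holds from every point of $X$, and $n$ is large. On the same event, the width in every period $i$ is at most*

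$$C\,\overline W\sum_{l=0}^i\Lambda_l .$$

*Here $\Lambda_l$ is the Lipschitz constant on $X$ of the true flow over time $lT$, and $\overline W$ is the supremum of $\sum_j\omega(\mu_j,\sigma\sqrt{\log n/n})$ over starting points in $X$. The constant $C$ does not depend on $i$ or $n$.*

The bound is uniform in time for an exponentially contracting flow. It grows linearly when the $\Lambda_l$ are bounded.

## Discussion

### Related work

Dümbgen (2003) obtained optimal bands for monotonic functions of one input, with width of order $(\log n/n)^{1/3}$ at Lipschitz functions. Simulating within such a band is the best guaranteed approach to our problem that we know of, and Theorem 5 describes its limit. Davies et al. (2009) build confidence regions from sums of residuals, which retain more information than a band.

For a *known linear* functional, optimal confidence intervals are governed by a modulus of continuity, and the best weights solve a convex bias–variance problem (Donoho, 1994; Low, 1997; Armstrong and Kolesár, 2018). Eqs. 1 and 3, and the two-point argument for Theorem 3, follow these ideas. Cai et al. (2013) established optimality at individual functions for the value of a monotonic function at a point. The gain from averaging a regression function over one variable is known from partial means (Newey, 1994). Here the functional is nonlinear, the path of integration depends on the unknown function, and coverage is simultaneous in time.

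Eqs. 4 and 5 are a statistical form of the Picard iteration used in interval analysis (Moore, 1966). Drawing fresh data at each iteration is a common device. The chaining in Theorem 6 is a form of cell mapping (Hsu, 1987).

Paul et al. (2016), Dai and Li (2021) and Schötz (2024) study nonparametric differential equation models using observed trajectories and smoothness assumptions. Galarza-Jimenez et al. (2026) certify safety from trajectories when the flow itself preserves order. Our data are direct measurements of the unknown functions, as in Kay and Ungar (2000), and coverage requires neither smoothness nor an order-preserving flow.

## Conclusions

Monotonicity and a known range suffice for a behavior envelope with finite-sample confidence. Under H1–H3:

- The best possible width is given by Eq. 1, up to a constant factor, for each system and trajectory.
- Unknown single-input functions whose arguments keep moving permit prediction at the parametric rate.
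- On moving trajectories, summarizing the data by a band loses a power of the sample size.

The constants have not been optimized, and we have not tested the method numerically. Clustered measurements and flat or discontinuous functions leave the envelope valid, but we do not claim that its width is then optimal.

## Notation

$b_j$ = sensitivity $\partial F/\partial u_j$
$G^\pm$ = pilot band
$\ell,\ R$ = sides of cells and blocks
$p_k$ = share of the data in fold $k$
$x_a^k,\ w_a^k$ = center and radius at time $t_a$ in stage $k$
$\eta_a^\pm$ = corners of the box confining $\xi$
$\xi_j,\ \mu_j$ = argument of $g_j$ and its occupation measure
$\omega,\ W$ = functional in Eq. 1 and its sum over $j$

## Literature Cited

Armstrong, T. B., and M. Kolesár, "Optimal Inference in a Class of Regression Models," *Econometrica*, **86**, 655 (2018).

Berleant, D., and B. Kuipers, "Qualitative and Quantitative Simulation: Bridging the Gap," *Artificial Intelligence*, **95**, 215 (1997).

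Cai, T. T., M. G. Low, and Y. Xia, "Adaptive Confidence Intervals for Regression Functions under Shape Constraints," *Ann. Statist.*, **41**, 722 (2013).

Dai, X., and L. Li, "Post-Regularization Confidence Bands for Ordinary Differential Equations," arXiv:2110.12510 (2021).

Davies, P. L., A. Kovac, and M. Meise, "Nonparametric Regression, Confidence Regions and Regularization," *Ann. Statist.*, **37**, 2597 (2009).

Donoho, D. L., "Statistical Estimation and Optimal Recovery," *Ann. Statist.*, **22**, 238 (1994).

Dümbgen, L., "Optimal Confidence Bands for Shape-Restricted Curves," *Bernoulli*, **9**, 423 (2003).

Galarza-Jimenez, F., M. Zamani, and S. Jafarpour, "Trajectory-Based Safety of Monotone Systems: Verification and Control Synthesis," arXiv:2605.16660 (2026).

Hsu, C. S., *Cell-to-Cell Mapping*, Springer, New York (1987).

Ingster, Yu. I., "Some Problems of Hypothesis Testing Leading to Infinitely Divisible Distributions," *Math. Methods Statist.*, **6**, 47 (1997).

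Kay, H., "SQSIM: A Simulator for Imprecise ODE Models," *Comp. and Chem. Eng.*, **23**, 27 (1998).

Kay, H., and B. Kuipers, "Numerical Behavior Envelopes for Qualitative Models," *Proc. AAAI-93*, 606 (1993).

Kay, H., and L. H. Ungar, "Estimating Monotonic Functions and Their Bounds," *AIChE J.*, **46**, 2426 (2000).

Low, M. G., "On Nonparametric Confidence Intervals," *Ann. Statist.*, **25**, 2547 (1997).

Moore, R. E., *Interval Analysis*, Prentice-Hall, Englewood Cliffs, NJ (1966).

Newey, W. K., "Kernel Estimation of Partial Means and a General Variance Estimator," *Econometric Theory*, **10**, 233 (1994).

Paul, D., J. Peng, and P. Burman, "Nonparametric Estimation of Dynamics of Monotone Trajectories," *Ann. Statist.*, **44**, 2401 (2016).

Schötz, C., "Nonparametric Estimation of Ordinary Differential Equations: Snake and Stubble," arXiv:2407.14989 (2024).

Slepian, D., "The One-Sided Barrier Problem for Gaussian Noise," *Bell System Tech. J.*, **41**, 463 (1962).

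## Appendix: The Envelope Is Valid and Its Width Has Optimal Order

### Coverage

**Lemma 1.** *Let $0=P_0\le P_1\le\dots\le P_n$ be fixed vectors, and let $\epsilon$ have independent $N(0,\sigma^2)$ entries. For $\kappa>0$,*

$$\Pr\Big(\max_a|\langle P_a,\epsilon\rangle|>\sigma\kappa\|P_n\|_2\Big)\le2\exp(-\kappa^2/2).$$

*Proof.* For $a\le a'$ we have $\langle P_a,P_{a'}\rangle\ge\|P_a\|_2^2$. Thus the variables $\langle P_a,\epsilon\rangle$ have the same variances as Brownian motion at the times $\sigma^2\|P_a\|_2^2$, and covariances at least as large. Slepian's (1962) inequality states that raising the covariances of a centered Gaussian vector, at fixed variances, makes its maximum stochastically smaller. By the reflection principle, each one-sided probability is at most $2\Pr(N(0,1)>\kappa)\le\exp(-\kappa^2/2)$. ∎

**Proof of Theorem 1.** There are at most $mn$ nonempty blocks. With probability at least $1-\alpha/2$, the mean noise in each has absolute value at most $\sigma\kappa_0/\sqrt{N_B}$. Monotonicity then gives $G^-\le g\le G^+$ everywhere.

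In stage $k$, write $Y_a^\pm=g_a^\pm+Z_a^\pm$ with $Z_a^\pm=\sum_i\pi_{ai}^\pm\epsilon_i$. Given the earlier folds, the weights and the sensitivities $b_a$ are fixed, and the noise in fold $k$ is independent of them. For each function, apply Lemma 1 to the partial sums of the $q+2$ sequences

$$\tau Z_a^+,\qquad \tau Z_a^-,\qquad \tau\,\frac{b_{a,l}+L}{2L}\,Z_a^+\quad(l=1,\dots,q),$$

where $b_{a,l}\in[-L,L]$ is a coordinate of $b_a$. Except with total probability $\alpha p_k$, for all functions and all $a$,

$$\Big|\tau\sum_{a'<a}Z_{a'}^\pm\Big|\le S^\pm,\qquad\Big|\tau\sum_{a'<a}b_{a'}Z_{a'}^+\Big|\le3LS^+ .\tag{A1}$$

The event of the theorem is that the block inequalities hold and that Eq. A1 holds in every stage. Its probability is at least $1-\alpha$.

On this event, take any behavior. We show by induction that $|x(t_a)-x_a^k|\le w_a^k$ for all $a$. The case $k=0$ follows from $|F|\le L$. Assume the claim for $k-1$, and let $t\in[t_a,t_{a+1}]$. Then

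$$|t-t_a|+|x(t)-x_a^{k-1}|\le w_a^{k-1}+2L\tau,$$

so $\xi(t)$ is strictly inside the box with corners $\eta_a^\pm$. Hence

$$g_a^-\le u(t)\le g_a^+,\qquad |u(t)-\hat u_a|\le\gamma_a .$$

By the Lipschitz bound in $(t,x)$ and Taylor's theorem in $u$,

$$\Big|\dot x(t)-\Big[F+\sum_jb_j(u_j(t)-\hat u_j)\Big]_a\Big|\le L\Big[w^{k-1}+2L\tau+\Big(\sum_j\gamma_j\Big)^2\Big]_a .$$

It remains to replace $u(t)$ by $Y_a^+$. The difference is $b_a(u(t)-g_a^+)-b_aZ_a^+$, and

$$|b_a(u(t)-g_a^+)|\le L(g_a^+-g_a^-)=L(Y_a^+-Y_a^-)-L(Z_a^+-Z_a^-).$$

Integrating and using Eq. A1 bounds the error of Eq. 4 by Eq. 5. This completes the induction. Between grid times the state moves by at most $L\tau$. ∎

### The upper bound

From here on $n$ is large, and $c,C$ denote positive constants that may change from line to line. Call $e$ *admissible* if it meets the constraints of Eq. 1. We use three facts, for $\delta\le1$:

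$$\omega(\mu,s\delta)\le s\,\omega(\mu,\delta)\ \ (s\ge1),\qquad \sup e\le C\delta^{2/(d+2)}\ \text{ for admissible }e,\qquad \omega(\mu,\delta)\ge c\,\delta^{2/(d+1)} .\tag{A2}$$

The first follows on dividing $e$ by $s$. The second holds because $\int e^2\ge c\,e(z)^{d+2}$ for every $z$. For the third, take $e=(r-\operatorname{dist}(\cdot,\xi[0,T]))_+$ with $r\le1$. The path has bounded length, so $\int e^2\le Cr^{d+1}$, while $\int e\,d\mu=rT$.

In particular, under H1, each of $\ell$, $R^2$ and $\tau$ is $o(\omega(\mu,\delta))$. Also $p_kn\ell^d\to\infty$ uniformly in $k$, so that

$$\text{each cube in }[0,1]^d\text{ of side }r\ge4\ell\text{ holds at least }c\,p_knr^d\text{ inputs of fold }k.\tag{A3}$$

Let $\Omega=[\rho/2,1-\rho/2]^d$. The next lemma bounds a possibly discontinuous function, which arises from the dual of Eq. 3, by a function of arbitrarily small slope. The small slope is what makes the iteration contract, even though Eq. 3 couples early and late times.

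**Lemma 2.** *Assume H1. Let $\beta_i\ge0$ for $i$ in fold $k$, and put*

$$V(z)=\min\Big\{R,\ \min_{i:\,z_i\ge z}\big(|z_i-z|+\beta_i\big)\Big\}.$$

*For every $\theta\in(0,1]$ there is a $\theta$-Lipschitz $e\ge0$ such that $V\le e+8\ell$ on $\Omega$ and*

$$\int e^2\le \frac{C\,\theta^{-d}\|\beta\|_2^2}{p_kn}.$$

*The same holds with $z_i\le z$ in place of $z_i\ge z$.*

*Proof.* Let $\Omega'=\{z\in\Omega:V(z)\ge8\ell\}$ and

$$e(z)=\sup_{z'\in\Omega'}\big(V(z')-\theta|z-z'|\big)_+ ,$$

with $e=0$ if $\Omega'$ is empty. Only the integral bound needs proof.

For $s>0$, the set $\{e>s\}$ is covered by the balls of radius $V(z')/\theta$ about those $z'\in\Omega'$ with $V(z')>s$. By the Vitali covering lemma, some disjoint subfamily covers this set after fivefold enlargement.

Each selected ball contains the cube $z'+[0,V(z')/2]^d$, which lies in $[0,1]^d$ because $V\le R\le\rho$. By Eq. A3, that cube holds at least $c\,p_knV(z')^d$ inputs of the fold. By the definition of $V$, each of them has $\beta_i\ge V(z')/2>s/2$. Therefore

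$$\operatorname{vol}\{e>s\}\le\frac{C\theta^{-d}}{p_kn}\,\#\{i:\beta_i>s/2\}.$$

Multiply by $2s$ and integrate over $s$. The other sign is symmetric. ∎

**Proof of Theorem 2.** Work on the event of Theorem 1 and fix a stage $k$. Let $v_a=2L(w_a^{k-1}+3L\tau)$ be the side of the box, so that $|\eta_a^\pm-\xi(t)|\le v_a$ during step $a$. Call the step *inner* if $v_a\le\rho/2$. In that case $\eta_a^\pm\in\Omega$.

*Step 1: the radius in terms of the programs.* Each $z\in\Omega$ has a whole block above it and a whole block below it within distance $2R$. By Eq. A3 and $\kappa_0^2\le C\log n$, we have $|G^\pm-g|\le CR$ on $\Omega$.

Let $D_a^\pm$ be the summand in the first term of Eq. 3, at the optimum. For an inner step, H2 gives

$$g_a^+-g_a^-\le C(v_a+D_a^++D_a^-),\qquad\gamma_a^2\le C(v_a+R^2).$$

These inequalities also hold for the other steps, since their left sides are at most $1<2v_a/\rho$. Since $J^\pm=\tau\sum_aD_a^\pm+S^\pm$, Eqs. 5 and A1 yield

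$$w_a^k\le r_0+C\tau\sum_{a'<a}w_{a'}^{k-1}+C\sum_j\big(J_j^++J_j^-+R_j^2+\tau\big).\tag{A4}$$

*Step 2: the value of the programs.* The second term of Eq. 3 is the maximum of $\tau\sum_{a,i}\pi_{ai}\beta_i$ over $\beta\ge0$ with $\|\beta\|_2\le\sigma\kappa_k$. The objective is then affine in each of $\pi$ and $\beta$, and both range over compact convex sets. By the minimax theorem, for some such $\beta$,

$$J^+=\tau\sum_{a<n}V(\eta_a^+).$$

Fix $\theta\in(0,1]$ and take $e$ from Lemma 2. During an inner step,

$$V(\eta_a^+)\le e(\xi(t))+\theta v_a+8\ell .$$

During any other step, $V(\eta_a^+)\le R\le\theta v_a$ once $n$ is so large that $R\le\theta\rho/2$.

Since $\kappa_k^2\le C\log(1/\alpha)/p_k$, we have $\|e\|_{L^2}\le C_\theta\,\delta/p_k$. Summing over the steps and using Eq. A2, we obtain for either sign

$$J^\pm\le\theta\,\tau\sum_{a<n}v_a+\frac{C_\theta}{p_k}\,\omega(\mu,\delta).\tag{A5}$$

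*Step 3: contraction.* By Eqs. A4 and A5, there is a $C_1\ge1$, independent of $\theta$, such that

$$w_a^k\le r_0+C_1\tau\sum_{a'<a}w_{a'}^{k-1}+C_1\theta\max_{a'}w_{a'}^{k-1}+\frac{C_\theta W}{p_k}.$$

Put $\|w\|_*=\max_a\exp(-4C_1t_a)\,w_a$ and choose $\theta=\exp(-4C_1T)/(4C_1)$. In this norm, the second and third terms are each at most $\frac14\|w^{k-1}\|_*$. Hence

$$\|w^k\|_*\le\tfrac12\|w^{k-1}\|_*+r_0+CW/p_k .$$

Iterating,

$$\|w^K\|_*\le2^{-K}(r_0+LT)+2r_0+CW\sum_{i\ge0}2^{-i}(i+1)(i+2).$$

The series converges and $2^{-K}\le1/n\le CW$, so the right side is at most $C(r_0+W)$. Returning to the maximum norm and adding $L\tau$ proves the theorem. ∎

### The lower bounds

Under H3, suppose that $e\ge0$ is $\lambda$-Lipschitz and vanishes outside $(0,1)^d$. Then $g+e$ is monotonic, as one sees by splitting an increasing segment at the boundary of the cube. It equals $g$ outside the open cube, so its values remain in $[0,1]$.

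**Lemma 3.** *Assume H2 and H3. Let $e$ be as above, and also 1-Lipschitz with $\sup e\le c$. If $\tilde x$ is the behavior obtained on replacing $g_j$ by $g_j+e$, then*

$$\max_t|\tilde x(t)-x(t)|\ge c\int e\,d\mu_j .$$

*Proof.* Let $\Delta=\max_t|\tilde x-x|\le2LT$. The change in $u_j$ is $e(\xi_j(t))+O(\Delta)$, and the changes in the other components of $u$ are $O(\Delta)$. With $b_j(t)$ evaluated along $x$,

$$\dot{\tilde x}-\dot x=b_j(t)\,e(\xi_j(t))+O\big(\Delta+e(\xi_j(t))^2\big).$$

The vector $b_j(t)$ is Lipschitz in $t$ and has norm at least $\lambda$. We can therefore cut $[0,T]$ into a bounded number of intervals, on each of which some coordinate of $b_j$ has constant sign and magnitude at least $\lambda/2$. Integrating that coordinate on each interval and adding gives

$$\frac\lambda2\int e\,d\mu_j\le C\Delta+C\sup e\int e\,d\mu_j .$$

For small $\sup e$, the last term can be absorbed on the left. ∎

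**Proof of Theorem 3.** Choose $j$ with $\omega=\omega(\mu_j,\delta)\ge W/m$, and an admissible $e$ with $\int e\,d\mu_j\ge\omega/2$. Put

$$e_1=\Big(\min\big\{e,\ \operatorname{dist}(\cdot,\mathbb R^d\setminus(0,1)^d)\big\}-\ell\Big)_+ .$$

By Eq. A2, $\sup e\to0$, so the minimum equals $e$ on the path. Thus $\int e_1\,d\mu_j\ge\omega/2-T\ell\ge\omega/4$. At each input, $e_1$ is at most the infimum of $e$ over that input's cell. By H1,

$$\sum_ie_1(z_i)^2\le Mn\delta^2=M\sigma^2\log(1/\alpha).$$

Let $\tilde g_j=g_j+c_0e_1$ with $c_0=\min\{\lambda,1,(3M)^{-1/2}\}$. This function is monotonic and $(\Lambda+1)$-Lipschitz. By Lemma 3, its behavior $\tilde x$ differs from $x$ by at least $cW$ at some time.

Let $P$ and $\tilde P$ be the two laws of the data. The second moment of $dP/d\tilde P$ under $\tilde P$ is

$$\exp\Big(c_0^2\sum_ie_1(z_i)^2/\sigma^2\Big)\le\alpha^{-1/3}.$$

The envelope misses $\tilde x$ with $\tilde P$-probability at most $\alpha$. By the Cauchy–Schwarz inequality, it misses $\tilde x$ with $P$-probability at most $\alpha^{1/3}$. It therefore contains both $x$ and $\tilde x$ with $P$-probability at least $1-\alpha-\alpha^{1/3}$. ∎

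**Proof of Theorem 5.** We use a sparse mixture of the kind studied by Ingster (1997). Let $r=c_1(\log n/n)^{1/(d+2)}$. Since $\xi_j$ is continuous and not constant, it passes through $N\asymp1/r$ points $\zeta_l$ at mutual distance at least $2r$. Define the bumps

$$e_l=\min\{\lambda,1\}\,(r-|\cdot-\zeta_l|)_+ .$$

Adding any subset of them to $g_j$ preserves monotonicity. The path has bounded speed, so $\int e_l\,d\mu_j\ge cr^2$. If $c_1$ is small, H1 gives

$$s_l^2:=\sum_ie_l(z_i)^2/\sigma^2\le Cnr^{d+2}\le\tfrac1{10}\log N .$$

Add each bump independently with probability $p=N^{-2/3}$, and call the resulting law of the data $Q$. Under the true law $P$, the likelihood ratios of the bumps are $\exp(s_lU_l-s_l^2/2)$, with independent standard normal $U_l$. Hence

$$\mathbb E_P\,(dQ/dP)^2=\prod_l\big(1+p^2(\exp s_l^2-1)\big)\to1,$$

and the total variation distance between $P$ and $Q$ tends to zero.

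With probability tending to 1 under either law, at most $N/4$ of the $U_l$ are below $-1$. The remaining bumps have likelihood ratio at least $N^{-1/10}$, and so posterior probability at least $N^{-4/5}$. The bumps are independent under the posterior.

Call bump $l$ *rejected* if $g_j+e_l$ exceeds the band at some point where $e_l>0$. On the event just described, if at least $N/2$ bumps are rejected, the posterior probability of coverage is at most $(1-N^{-4/5})^{N/4}\to0$. The band has coverage at least $1-\alpha$ under the mixture. Therefore at least $N/2$ bumps are rejected with probability at most $\alpha+o(1)$ under $Q$, and hence also under $P$.

With $P$-probability at least $1-2\alpha-o(1)$, the band thus contains $g_j$ and leaves at least $N/2$ bumps unrejected. It then contains $g_j$ plus the sum of those bumps. By Lemma 3, the two corresponding behaviors differ by at least $cNr^2\ge cr$. ∎

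### Rates and long horizons

**Proof of Theorem 4.** The last row follows from Eq. A2 and the test function $(r-|\cdot-z|)_+$, with $z$ the resting point and $r=c\delta^{2/(d+2)}$.

For the other upper bounds, consider one interval $I$ of the decomposition and an admissible $e$. On the hyperplane $\{z:z_l=\xi_l(t)\}$, the integral of $e^2$ is at least $c\,e(\xi(t))^{d+1}$. Since $\xi_l$ is monotonic on $I$,

$$\int_Ie(\xi(t))^{d+1}\,|t-s_0|^{\nu-1}dt\le C\int_Ie(\xi(t))^{d+1}\,|\dot\xi_l(t)|\,dt\le C\delta^2 .$$

Put $s_*=\delta^{2/(\nu(d+2))}$. Use Eq. A2 where $|t-s_0|\le s_*$ and Hölder's inequality elsewhere. This gives

$$\int_Ie(\xi(t))\,dt\le Cs_*\delta^{2/(d+2)}+C\delta^{2/(d+1)}\Big(\int_{s_*}^Ts^{-(\nu-1)/d}ds\Big)^{d/(d+1)}.$$

Evaluating the integral yields the upper bounds in the first three rows, since $\delta\asymp n^{-1/2}$.

The lower bound in the first row is in Eq. A2. For the third row, center the test function above at $\xi(s_0)$, where $s_0$ has exponent $\nu$. The path stays within $r/2$ of this point for a time at least $cr^{1/\nu}$, so $\omega\ge cr^{1+1/\nu}$.

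For the second row, take $s_0$ with exponent $d+1$ and a small $a>0$. There are $N\asymp\log(1/a)$ powers of two with $a^{1/(d+2)}\le s\le|I|/2$. For each, let $\Gamma_s$ be the arc traced in $I$ while $s\le|t-s_0|\le2s$, and put

$$e_s=\big(a/s-\operatorname{dist}(\cdot,\Gamma_s)\big)_+ .$$

The arc has length at most $Cs^{d+1}$, and $a/s\le s^{d+1}$, so $\int e_s^2\le Ca^{d+1}$. Thus $e=\max_se_s$ satisfies $\int e^2\le CNa^{d+1}$ and $\int e\,d\mu\ge Na$. Choosing $a^{d+1}=c\delta^2/\log(1/\delta)$ gives the bound.

Finally, let $d=1$. If $\mu$ has a density $f\in L^2$, then $\omega\le\delta\|f\|_{L^2}$. Conversely, suppose that $\omega\le C\delta$ for all large $n$. For any nonzero, compactly supported Lipschitz $e\ge0$, the function $\delta e/\|e\|_{L^2}$ is eventually admissible. Hence $\int e\,d\mu\le C\|e\|_{L^2}$, and $\mu$ has an $L^2$ density by the Riesz representation theorem. ∎

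**Proof of Theorem 6.** The events of Theorem 1 for all $N$ runs hold together with probability at least $1-\alpha$. Each covers every behavior starting in its ball. By induction, $x(iT)$ lies in a ball active in period $i$, which proves coverage.

Let $\phi_t$ be the true flow. The level $\alpha/N$ satisfies H1 with a larger $M$, so by Theorem 2 and Eq. A2 every run has width at most $C\overline W$. The center $\zeta_i$ of a ball active in period $i$ therefore ends a chain of centers in $X$ with

$$|\zeta_0-x_0|\le1/n\le C\overline W,\qquad|\zeta_l-\phi_T(\zeta_{l-1})|\le C\overline W .$$

Telescoping gives

$$|\zeta_i-\phi_{iT}(x_0)|\le\Lambda_i|\zeta_0-x_0|+\sum_{l=1}^i\Lambda_{i-l}\,|\zeta_l-\phi_T(\zeta_{l-1})|\le C\overline W\sum_{l=0}^i\Lambda_l .$$

The envelope of this ball lies within $C\overline W$ of $\phi_t(\zeta_i)$, and $\phi_t$ is $C$-Lipschitz for $0\le t\le T$. The stated bound follows. ∎
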